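# Fragmentation of Unstable Multi-Agent Systems with Input Constraints and Varying Delays: Sharp Worst-Case Margins for $k$ Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical stabilizable discrete-time linear agents with $\nu\ge1$ eigenvalues outside the unit circle. Each agent measures its own state, its input set is a bounded neighborhood of the origin, and each link has a varying delay of at most $\bar\tau$. Such agents can drift irrecoverably apart before any message arrives. We ask how large the initial disagreement may be if a deterministic protocol must end with at most $k$ synchronized groups. For $1\le k\le\nu$, the worst case over connected undirected graphs of radius $R$ is
$$\min_{k\le m\le\nu}(\sigma_k\sigma_{k+1}\cdots\sigma_m)^{-1/m},$$
up to constants independent of the delay and the network. Here $\sigma_1\ge\dots\ge\sigma_\nu$ are the singular values of the unstable part of $A^{\bar\tau R}$. The same law holds on every complete graph with more than $k$ agents. For $k=\nu+1$, a delay-independent margin is attained without communication. No smaller $k$ has such a margin on any graph with more than $\nu$ agents. On large complete graphs, the same thresholds govern the fraction of agents that can be guaranteed to synchronize. The protocol rounds initial states along folded surfaces, and the converse combines a volume estimate with a matching argument.

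## I. Introduction

Unstable dynamics, input constraints and delays together put a deadline on consensus in a multi-agent system (MAS). Disagreement grows exponentially while messages travel, and a bounded input can only correct a bounded error.

Wei, Liu and Shi [1] address this combination with distributed model predictive control (DMPC). Their result gives bounded disagreement provided that the optimization problems are initially feasible, and they note that feasibility becomes harder to ensure as the delay grows. Two questions remain. How much delay can any protocol tolerate? What can still be guaranteed once that limit is passed?

We answer both through the number of synchronized groups into which the network splits. Consensus is the case of one group.

### A. Related work

Without constraints or delays, You and Xie [2] characterize consensusability of single-input agents under static linear protocols through the product of the unstable eigenvalues. With saturation, global consensus is known for neutrally stable agents and double integrators [3]. For unstable agents, the results in [1], [4], [5] hold on a feasible or estimated region that belongs to a particular design. Recent constrained schemes also treat heterogeneous agents [6] and periodic references with delays [7]. In the group consensus literature, for example [8], the groups are prescribed. Here they may depend on the initial state.

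**Table I.** Selected results for linear agents.

| Work | Dynamics | Input constraints | Delays | Conclusion |
|---|---|---|---|---|
| [2] | May be unstable | No | No | Exact condition for static linear protocols |
| [3] | Neutrally stable, double integrator | Yes | No | Global consensus |
| [4] | May be unstable | Yes | No | Consensus from feasible states |
| [1] | May be unstable | Yes | Yes | Bounded disagreement from feasible states |
| This paper | Unstable | Yes | Yes | Worst-case $k$-group margin over all deterministic protocols |

The closest ideas come from distributed computing and geometry. Allowing $k$ outcomes is the relaxation behind $k$-set agreement [9], whose round complexity on graphs is determined topologically in [10]. Függer and Nowak [11] instead relax consensus to convergence onto a subspace. Neither model has an actuator limit.

In geometry, $\mathbb R^\nu$ can be partitioned into uniformly bounded cells so that every small ball meets at most $\nu+1$ cells, and Lebesgue's covering theorem excludes a smaller number [12], [13]. This is the geometric content of our case $k=\nu+1$. For $2\le k\le\nu$ we need a quantitative version, in which a small ball is mapped into $k$ much smaller boxes. To our knowledge, the sharp trade-off in Lemmas 3 and 4 is new. The folding we use is similar in spirit to the snake maps of metric geometry [14].

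### B. Contribution

Under the assumptions in the abstract, stated fully in Section II, there are three main results.

1. **A protocol for every number of groups.** Each agent solves two constrained steering problems, and only one vector is relayed through the network. Synchronization within each group is exact and exponential (Theorem 1).

2. **A converse for all deterministic protocols.** It matches the protocol up to constants on complete graphs with more than $k$ agents, and in the worst case over graphs of radius $R$ (Theorem 2 and Corollary 1). Let $|\lambda_1|\ge\dots\ge|\lambda_\nu|>1$ be the unstable eigenvalues. In these cases the margin decays exponentially in $\bar\tau R$ at the rate
$$\Lambda_k=\max_{k\le m\le\nu}\frac1m\sum_{l=k}^m\log|\lambda_l|,\qquad \Lambda_{\nu+1}=0. \tag{1}$$
On every other graph with more than $k$ agents, the rate is determined within a factor $3k$.

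3. **The size of the largest group.** On large complete graphs, the fraction of agents that can be guaranteed to synchronize has plateaus near $1,\frac12,\dots,\frac1{\nu+1}$ (Theorem 3). Identical continuous controllers can fail completely soon after the consensus margin is passed (Proposition 1).

Formula (1) contains an unexpected gain. Rounding away the $k-1$ fastest modes would give the rate $\log|\lambda_k|$. For $2\le k\le\nu$ the optimal rate is strictly smaller, because the rounded modes can be used to improve agreement on the remaining ones.

Section II formulates the problem, and Section III describes the effect of delay. Section IV constructs the protocol, Section V proves the main results, and Section VI gives examples.

### C. Notations

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. Transposition is written $\top$, so $A^T$ is always a matrix power. The vector $\mathrm{col}(a,b)$ stacks $a$ and $b$. The *spread* of an initial state is $\max_{i,j}\|x_i(0)-x_j(0)\|$.

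## II. Preliminaries

### A. Communication graph

Let $\mathcal G$ be a connected undirected graph on $M\ge2$ agents, with distance $d$ and radius $R=\min_j\max_i d(j,i)$. A minimizing agent $o$ is called the root. Put $\mathcal N(i,P)=\{j:d(i,j)<P\}$.

For $M>k$, let $P_k\ge1$ be the largest integer $P$ such that some $k+1$ agents have pairwise disjoint sets $\mathcal N(i,P)$. Then
$$R/(3k)<P_k\le R. \tag{2}$$
The upper bound holds because the root belongs to every $\mathcal N(i,R+1)$. For the lower bound, let $D\ge R$ be the diameter. Agents spaced $\lfloor D/k\rfloor$ apart on a diametral path show that $\lfloor D/k\rfloor\le2P_k$. Hence $D<k(2P_k+1)\le3kP_k$.

### B. Agent dynamics

Agent $i$ obeys
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad u_i(t)\in\mathcal U_i. \tag{3}$$

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $A$ has $\nu\ge1$ eigenvalues outside the unit circle, counted with algebraic multiplicity. There are $0<\mu_-\le\mu_+$ such that $\{\|u\|\le\mu_-\}\subseteq\mathcal U_i\subseteq\{\|u\|\le\mu_+\}$ for all $i$.

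Fix coordinates in which
$$A=\mathrm{diag}(A_u,A_0),\qquad B=\mathrm{col}(B_u,B_0),\qquad x_i=\mathrm{col}(\xi_i,\chi_i),$$
where $A_u\in\mathbb R^{\nu\times\nu}$ carries these $\nu$ eigenvalues. Another choice of coordinates only changes constants. Throughout, $c$ and $C$ denote positive constants that depend only on $A,B,\mu_-,\mu_+$.

The next lemma is classical [15]. We include a short proof.

**Lemma 1.** There is $r_0>0$ such that every state $\mathrm{col}(e_u,e_0)$ with $\|e_u\|\le r_0$ can be driven into the stable subspace of $A$ in finite time by inputs of norm at most $\mu_-/3$.

*Proof.* Discard the modes inside the unit circle. Then $A$ is invertible, $(A,B)$ is controllable, and the eigenvalues of $A_0$ have modulus one. Let $\mathcal C$ consist of all finite sums $\sum_tA^{-t-1}Bu(t)$ with $\|u(t)\|\le\mu_-/3$. This is the set of states that can be driven to zero. It is convex and symmetric, and it contains a ball of some radius $2r_0$ about the origin.

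Suppose that $e=\mathrm{col}(0,e_0)\notin\mathcal C$. By separation, some $\pi\ne0$ satisfies
$$\pi^\top e\ge\sup_{y\in\mathcal C}\pi^\top y=\frac{\mu_-}3\sum_{t\ge0}\|B^\top(A^\top)^{-t-1}\pi\|>0.$$
The terms of the series tend to zero, so controllability gives $(A^\top)^{-t}\pi\to0$. The second block of $\pi$ must therefore vanish, which contradicts $\pi^\top e>0$.

Thus $\mathcal C$ contains both $\mathrm{col}(0,2e_0)$ and $\mathrm{col}(2e_u,0)$, and hence their midpoint. ∎

### C. Problem formulation

**Assumption 2.** A message sent over an edge at time $t\ge0$ arrives at one of the times $t+1,\dots,t+\bar\tau$. The delay may vary arbitrarily between messages.

A *protocol* specifies each agent's input and outgoing messages as deterministic functions of time, its own state history and the messages received so far. It must respect (3). It may depend on the agent's identity, the graph, $\bar\tau$ and the bound on the spread. Memory, continuity and message size are unrestricted.

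A *group* is an equivalence class of the relation $x_i(t)-x_j(t)\to0$.

**Definition 1.** The *$k$-group margin* $\delta_k(\mathcal G,\bar\tau)$ is the supremum of all $\delta$ for which some protocol produces at most $k$ groups, for every initial state of spread at most $\delta$ and all admissible delays.

Let $\sigma_1(T)\ge\dots\ge\sigma_\nu(T)$ be the singular values of $A_u^T$. We will compare $\delta_k$ with
$$\Delta_k(T)=\min_{k\le m\le\nu}\big(\sigma_k(T)\cdots\sigma_m(T)\big)^{-1/m}\quad(k\le\nu),\qquad\Delta_{\nu+1}(T)=1. \tag{4}$$
Once $T$ is fixed, vectors in $\mathbb R^\nu$ are written in an orthonormal basis of right singular vectors of $A_u^T$. In this basis, $\|A_u^Ty\|^2=\sum_l\sigma_l(T)^2y_l^2$.

## III. Delayed Communication and Loss of Control Authority

With bounded inputs, the unstable part of each agent stays near one free trajectory. Define
$$r=\mu_+\sum_{t\ge0}\|A_u^{-t-1}B_u\|,\qquad z_i=\xi_i(0)+\sum_{t\ge0}A_u^{-t-1}B_uu_i(t).$$
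We call $z_i$ the *asymptote* of agent $i$.

**Lemma 2.** Every protocol has the following properties.

1. For all $t\ge0$, $\|\xi_i(t)-A_u^tz_i\|\le r$. In particular, $z_i\ne z_j$ implies $\|x_i(t)-x_j(t)\|\to\infty$.
2. Let all delays equal $\bar\tau$, and let $T=\bar\tau P$ for an integer $P\ge1$. If two initial states agree on $\mathcal N(i,P)$, the resulting asymptotes of agent $i$ satisfy $\|A_u^T(z_i-z_i')\|\le2r$.

*Proof.* The first bound follows from
$$A_u^tz_i-\xi_i(t)=\sum_{s\ge t}A_u^{t-s-1}B_uu_i(s).$$
Divergence follows because $\|A_u^ty\|\to\infty$ for every $y\ne0$.

Under constant delay, induction on $t$ shows that the information of agent $i$ at time $t$ depends only on those $x_j(0)$ with $\bar\tau d(i,j)\le t$. Its inputs before time $T$ are therefore the same in both executions, and so is $\xi_i(T)$. Applying the first bound to both executions gives part 2. ∎

An agent can thus move its asymptote by a constant amount at the outset. Information that arrives at time $T$ can change coordinate $l$ by at most $2r/\sigma_l(T)$.

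## IV. Group Consensus Protocol

### A. Folded rounding

Before hearing from the root, the agents must choose provisional asymptotes that fall into $k$ small boxes.

The idea is visible for $\nu=k=2$. Suppose that the agents' points $(y_1,y_2)$ agree to order $\alpha$. Instead of rounding $y_1$, each agent rounds $y_1+16\varphi(y_2/\alpha)$, where $\varphi$ is a triangle wave. The rounding cells are zigzag strips. Inside a strip, $y_1$ approximately reveals the phase of $y_2/\alpha$. Reconstructing $y_2$ from this phase makes the agents in one strip agree to order $\alpha^2$.

The next lemma distributes such gains among several coordinates in any proportion. Put $\kappa=16^{-\nu}/(2\nu+2)$.

**Lemma 3.** Let $1\le k\le\nu+1$, $0<\varepsilon_1\le\dots\le\varepsilon_\nu$ and $0<\alpha<1$. Suppose that
$$\alpha^m\le\varepsilon_k\cdots\varepsilon_m\qquad(k\le m\le\nu). \tag{5}$$
Then there are maps $F_1,\dots,F_k:\mathbb R^\nu\to\mathbb R^\nu$ and a labeling $s:\mathbb R^\nu\to\{1,\dots,k\}$ with the following properties.

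1. Each map satisfies $\|F_a(y)-y\|_\infty\le16^\nu$ for all $y$.
2. If $\|y-y'\|_\infty\le\kappa\alpha$ and $a=s(y)$, then $F_a(y)_l=F_a(y')_l$ for $l<k$, and $|F_a(y)_l-F_a(y')_l|\le\varepsilon_l$ for $l\ge k$.

*Proof.* If $k=1$, then (5) gives $\alpha\le\varepsilon_1$ and the identity map works. Assume $k\ge2$.

*Step 1: a phase decoder.* Let
$$\varphi(t)=\mathrm{dist}(t,2\mathbb Z),\qquad\psi(\eta)=\min\{1,\max\{0,2\eta-\tfrac12\}\}.$$
Define $\Psi(t,\eta)$ as the unique point of $[\lfloor t\rfloor,\lfloor t\rfloor+1]$ at which $\varphi$ equals $\psi(\eta)$. Clearly $|\Psi(t,\eta)-t|\le1$. We claim that
$$|\Psi(t,\eta)-\Psi(t',\eta')|\le2|\eta-\eta'| \tag{6}$$
whenever $|t-t'|$, $|\eta-\varphi(t)|$ and $|\eta'-\varphi(t')|$ are all at most $1/8$.

If $\lfloor t\rfloor=\lfloor t'\rfloor$, this holds because $\psi$ is 2-Lipschitz. Otherwise, an integer $N$ lies between $t$ and $t'$. Both $\eta$ and $\eta'$ are then within $1/4$ of $\varphi(N)\in\{0,1\}$, so both values of $\Psi$ equal $N$.

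*Step 2: a schedule.* Let $J=\{l\ge k:\varepsilon_l<\alpha\}$. This set is empty or is an interval starting at $k$. For $l\in J$, write $\varepsilon_l=\alpha^{1+g_l}$ with $g_l>0$, and put $G_l=g_k+\dots+g_l$. Condition (5) gives $G_l\le k-1$. Define
$$H_j=\max\big(\{0\}\cup\{G_l:l\in J,\ G_l\le j\}\big),\qquad0\le j\le k-1.$$

For $1\le j\le k-1$, form a list $\mathcal L_j$. It contains the indices $l\in J$ with $j-1<G_l\le j$ in increasing order, followed by the index $j+1$ if $j<k-1$. Every index in $J\cup\{2,\dots,k-1\}$ occurs in exactly one list.

Give the entries of $\mathcal L_j$ the scales
$$p_l=\alpha^{1-j+G_l}\quad(l\in J),\qquad p_{j+1}=\alpha\quad(\text{if }j<k-1).$$
All scales lie in $[\alpha,1]$. Give the last entry the weight $w_l=16$, the preceding entry the weight $16^2$, and so on. A list has at most $\nu-1$ entries, so
$$1+\sum_{l\in\mathcal L_j}w_l<16^\nu. \tag{7}$$

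*Step 3: the maps.* Fix a label $a$. For $j<k$, set
$$f_j(y)=y_j+\sum_{l\in\mathcal L_j}w_l\,\varphi(y_l/p_l),\qquad\bar f_j=\frac ak+\Big\lfloor f_j(y)-\frac ak\Big\rfloor.$$
Start with $\tilde y_1=y_1$. For $j=1,\dots,k-1$ in turn, and for each $l\in\mathcal L_j$, define
$$\eta_l=\frac1{w_l}\Big(\bar f_j-\tilde y_j-\sum_{l'\text{ before }l}w_{l'}\,\varphi(y_{l'}/p_{l'})\Big),\qquad\tilde y_l=p_l\,\Psi(y_l/p_l,\eta_l). \tag{8}$$
The sum runs over the earlier entries of $\mathcal L_j$. Each list supplies the value $\tilde y_{j+1}$ needed by the next one.

Let $F_a(y)_l$ equal $\bar f_l$ for $l<k$, $\tilde y_l$ for $l\in J$, and $y_l$ otherwise. We have $|\tilde y_l-y_l|\le1$ and $|\bar f_j-f_j|\le1$. Property 1 now follows from (7).

The entries after $l$ have total weight $(w_l-16)/15$. Hence
$$|\eta_l-\varphi(y_l/p_l)|\le\frac{2+(w_l-16)/15}{w_l}\le\frac18. \tag{9}$$

*Step 4: the label.* We use the classical argument of shifted grids. For each $j$, at most one label $a$ satisfies $\mathrm{dist}(f_j(y),a/k+\mathbb Z)<1/(2k)$. There are $k$ labels and only $k-1$ functions. Let $s(y)$ be the least label for which this distance is at least $1/(2k)$ for every $j$.

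Now let $a=s(y)$ and $\|y-y'\|_\infty\le\kappa\alpha$. By (7) and $p_l\ge\alpha$,
$$|f_j(y)-f_j(y')|<\kappa16^\nu\le\frac1{2k}.$$
Each $\bar f_j$ is therefore the same at $y$ and $y'$. This proves property 2 for $l<k$. For $l\ge k$ outside $J$, it follows from $\kappa\alpha\le\varepsilon_l$.

*Step 5: the remaining coordinates.* Write $[\,\cdot\,]$ for the absolute difference between a quantity at $y$ and at $y'$, both computed with label $a$. We prove by induction on $j$ that
$$[\tilde y_j]\le\alpha^{j-H_{j-1}}. \tag{10}$$
This holds for $j=1$, since $H_0=0$.

Assume (10), and take $l\in\mathcal L_j$. Put $\gamma=G_l-g_l$ if $l\in J$, and $\gamma=H_j$ otherwise. In both cases $\gamma\ge H_{j-1}$, and $\gamma\ge G_{l'}$ for every entry $l'$ before $l$. Thus
$$[\tilde y_j]\le\alpha^{j-\gamma},\qquad[\varphi(y_{l'}/p_{l'})]\le\kappa\alpha^{j-G_{l'}}\le\kappa\alpha^{j-\gamma}.$$
Equations (7) and (8) give
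$$[\eta_l]\le\frac{1+\kappa16^\nu}{16}\,\alpha^{j-\gamma}\le\frac12\alpha^{j-\gamma}.$$
Since $[y_l/p_l]\le\kappa\le1/8$, and (9) holds at both points, we may apply (6). It yields
$$[\tilde y_l]\le p_l\,\alpha^{j-\gamma}.$$
For $l\in J$, the right side is $\alpha^{1+g_l}=\varepsilon_l$, as required. For the appended entry $l=j+1$, it is $\alpha^{j+1-H_j}$, which continues the induction. ∎

### B. The algorithm

For an error $e$, let $\mathcal P(e)$ be the steering problem
$$\begin{aligned}\min\quad&\sum_{t=0}^{N-1}\|u(t)\|^2\\\text{s.t.}\quad&e(0)=e,\qquad e(t+1)=Ae(t)+Bu(t),\\&\|u(t)\|\le\mu_-/3,\qquad e(N)\text{ lies in the stable subspace of }A.\end{aligned}$$
We use the shortest feasible horizon $N$ and extend the optimal input by zero to all other integer times.

The design parameters are
$$T=\bar\tau R,\qquad\varepsilon_l=\frac1{\sigma_l(T)},\qquad\alpha=\min\{\tfrac12,\Delta_k(T)\},\qquad\theta=\frac{r_0}{16^\nu\sqrt\nu}.$$
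They satisfy (5), so Lemma 3 provides $F_1,\dots,F_k$ and $s$.

**Algorithm 1** (agent $i$).

1. At time $0$, compute $y_i=\xi_i(0)/\theta$, the label $a_i=s(y_i)$, and the provisional target $\zeta_i=\theta F_{a_i}(y_i)$.
2. Solve $\mathcal P\big(x_i(0)-\mathrm{col}(\zeta_i,0)\big)$ to obtain $u_i^{(1)}$.
3. The root sends $y_o$ to its neighbors at time $0$. Every other agent forwards it on first receipt.
4. At time $T$, compute the final target $\zeta_i'=\theta F_{a_i}(y_o)$. Solve $\mathcal P\big(\mathrm{col}(A_u^T(\zeta_i-\zeta_i'),0)\big)$ to obtain $u_i^{(2)}$.
5. At every time $t\ge0$, apply $u_i(t)=u_i^{(1)}(t)+u_i^{(2)}(t-T)$.

## V. Theoretical Analysis

Assumptions 1 and 2 hold throughout this section.

### A. Feasibility and convergence

**Theorem 1.** There is $c>0$ such that the following holds for every connected graph of radius $R$ and every $1\le k\le\nu+1$. If the spread is at most $c\,\Delta_k(\bar\tau R)$, then Algorithm 1 is feasible and respects the input constraints for all admissible delays. It produces at most $k$ groups, each of which synchronizes exponentially. For $k=\nu+1$, no communication is needed.

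*Proof.* Let $K_0=\sup_{t\ge0}\|A_u^{-t}\|\in[1,\infty)$. Then $\Delta_k(T)\le K_0$, so $\alpha\ge\Delta_k(T)/(2K_0)$. With $c=\theta\kappa/(2K_0)$, the hypothesis gives $\|y_i-y_o\|_\infty\le\kappa\alpha$ for all $i$.

By Lemma 3,
$$\|\xi_i(0)-\zeta_i\|\le\theta16^\nu\sqrt\nu=r_0,\qquad\|A_u^T(\zeta_i-\zeta_i')\|\le\theta\sqrt\nu\le r_0.$$
Both steering problems are therefore feasible by Lemma 1, and $\|u_i(t)\|\le2\mu_-/3$. The root's message reaches every agent by time $T$.

Let $e_i^{(1)}$ and $e_i^{(2)}$ be the two error trajectories, continued with zero input. By linearity, for $t\ge T$,
$$x_i(t)-A^t\mathrm{col}(\zeta_i',0)=e_i^{(1)}(t)+e_i^{(2)}(t-T).$$
The right side tends to zero exponentially. Every $\zeta_i'$ is one of the $k$ vectors $\theta F_1(y_o),\dots,\theta F_k(y_o)$, so there are at most $k$ groups.

If $k=\nu+1$, Lemma 3 gives $\zeta_i'=\zeta_i$. Then $u_i^{(2)}=0$, and steps 3 and 4 can be omitted. ∎

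**Remark 1.** The proof uses only that one agent's message reaches everyone by time $T$. It therefore covers directed and time-varying networks with that property.

Small additive disturbances can be handled by the usual tube feedback [16]. Add $K(x_i-x_i^{\rm nom})$ to the input, where $A+BK$ is Schur and $x_i^{\rm nom}$ is the undisturbed trajectory. This term fits in the unused input range $\mu_-/3$ when the disturbance bound is below a constant independent of the network and the delay. The asymptotic disagreement within each nominal group is then at most a constant times that bound.

### B. Converse analysis

The converse starts from a geometric fact: a map that stays close to the identity cannot flatten every small simplex too much.

Consider the unit cubical grid of $\mathbb R^m$. A *flag* is a chain of faces $Q_0\subset\dots\subset Q_m$ with $\dim Q_j=j$.

**Lemma 4.** Let $1\le k\le m$, $h,L>0$, and $\Omega=\prod_{l=1}^m[-\varepsilon_l,\varepsilon_l]$ with $0<\varepsilon_1\le\dots\le\varepsilon_m$. Assign a point $\Phi(Q)\in\mathbb R^m$ to each face $Q$. Suppose that:

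1. $\|\Phi(Q)-hv\|_\infty\le L$ for every vertex $v$ of $Q$;
2. the points assigned to any flag lie in a union of $k$ translates of $\Omega$.

Then
$$h^m\le4^m\,m!\,L^{k-1}\varepsilon_k\cdots\varepsilon_m.$$

*Proof.* Place the value $\Phi(Q)$ at the barycenter of $Q$, and extend affinely over the barycentric subdivision. The $m$-simplices of this subdivision correspond to flags, and each cube contains $2^mm!$ of them. The extension is continuous and satisfies $\|\Phi(y)-hy\|_\infty\le L+h$.

Let $N$ be a large integer and $\|b\|_\infty\le hN-L-h$. The map $y\mapsto y-(\Phi(y)-b)/h$ sends $[-N,N]^m$ into itself. By Brouwer's theorem, $b\in\Phi([-N,N]^m)$. This image thus has volume at least $2^m(hN-L-h)^m$.

Now consider one image simplex, and assign each of its $m+1$ vertices to a translate that contains it. Choose a spanning tree on these vertices in which at least $m+1-k$ edges join vertices of the same translate. These edge vectors lie in $2\Omega$. Every edge vector has maximum norm at most $2L$, since all vertices are within $L$ of $hQ_0$.

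The volume of the simplex is $1/m!$ times the absolute determinant of the tree's edge vectors. Each of the $m!$ terms in this determinant has magnitude at most $(2L)^{k-1}\prod_{l=k}^m2\varepsilon_l$. Summing over simplices gives
$$2^m(hN-L-h)^m\le(2N)^m\,2^mm!\,\cdot2^mL^{k-1}\varepsilon_k\cdots\varepsilon_m.$$
Divide by $(2N)^m$ and let $N\to\infty$. ∎

To apply the lemma, we must extract a single map $\Phi$ from agents that may follow different control laws. A matching argument does this using only $k+1$ agents, however large $m$ is.

**Theorem 2.** There is $C>0$ such that the following holds for $1\le k\le\nu+1$ and every connected graph with $M>k$. Let all delays equal $\bar\tau$, and let $\delta>C\,\Delta_k(\bar\tau P_k)$. Then every protocol has an initial state of spread at most $\delta$ from which some $k+1$ agents diverge pairwise.

*Proof.* Put $P=P_k$ and $T=\bar\tau P$. Suppose that every initial state of spread at most $\delta$ leads to at most $k$ distinct asymptotes. By Lemma 2, it suffices to prove $\delta\le C\Delta_k(T)$. All initial states below have $\chi_i(0)=0$.

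*Step 1: a coarse bound.* Distribute the agents over $k+1$ equally spaced points on a segment of length $\delta$, using every point. Two agents from different points must have the same asymptote. Since $\|z_i-\xi_i(0)\|\le r$,
$$\delta\le2kr. \tag{11}$$
This settles $k=\nu+1$. From now on, let $k\le m\le\nu$.

*Step 2: independent views.* Choose agents $i_0,\dots,i_k$ with pairwise disjoint sets $\mathcal N(i_a,P)$. Let $Z_a(y)$ be the asymptote of $i_a$ when all agents start at $\mathrm{col}(y,0)$. Then $\|Z_a(y)-y\|\le r$.

If $y^0,\dots,y^k$ have pairwise distances at most $\delta$, then
$$\big\|A_u^T\big(Z_a(y^a)-Z_b(y^b)\big)\big\|\le4r\quad\text{for some }a\ne b. \tag{12}$$
To see this, start the agents of $\mathcal N(i_a,P)$ at $y^a$ and all other agents at $y^0$. Two of the selected agents have the same asymptote. Apply part 2 of Lemma 2 to each of them.

*Step 3: components and matchings.* Identify $\mathbb R^m$ with the span of the first $m$ singular vectors, and let $\Pi$ be the orthogonal projection onto it. Put
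$$h=\frac\delta{\sqrt m},\qquad\Omega_0=\prod_{l=1}^m\Big[-\frac{4r}{\sigma_l(T)},\frac{4r}{\sigma_l(T)}\Big].$$

For a face $Q$, consider the pairs $(a,v)$, where $a\in\{0,\dots,k\}$ and $v$ is a vertex of $Q$. The *position* of such a pair is $\Pi Z_a(hv)$. Join two pairs if their positions differ by an element of $\Omega_0$. The connected components of the resulting graph are called the *components of $Q$*.

Form a bipartite graph between the indices $a$ and these components. An index $a$ is adjacent to a component if that component contains some pair $(a,v)$. A set of components is *matchable* if a matching covers it.

No $k+1$ components are matchable. Otherwise there would be pairs $(0,v^0),\dots,(k,v^k)$ in distinct components, contradicting (12) for $y^a=hv^a$.

*Step 4: selecting a point.* For each face $Q$, fix a maximum matching $\mathcal M$. By Step 3, it misses some index $a$. Select any pair $(a,v)$ with this index, and let $\Phi(Q)$ be its position.

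We claim that adding the component of the selected pair to any matchable set leaves it matchable. This is a standard exchange argument for transversals [17]. Let $\mathcal M'$ cover exactly the given set of components. Starting from $a$, follow the maximal path whose edges lie alternately in $\mathcal M'$ and $\mathcal M$. The path cannot end at a component, since it would then augment $\mathcal M$. Exchanging its edges turns $\mathcal M'$ into a matching that covers the same components and misses $a$. If the selected component is not yet covered, it can now be matched to $a$.

*Step 5: consistency along a flag.* Take a flag $Q_0\subset\dots\subset Q_m$. Every component of $Q_j$ lies in a component of $Q_{j+1}$. Under this inclusion, a matchable set maps to a matchable set: when several of its components merge, keep just one of their matching edges.

Induction on $j$, using Step 4, now shows that the components of $Q_j$ containing the selected pairs of $Q_0,\dots,Q_j$ form a matchable set. For $j=m$, there are consequently at most $k$ such components.

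A component has at most $N_0=(k+1)2^m$ pairs, so its positions lie in a translate of $N_0\Omega_0$. Also, (11) gives $\|\Phi(Q)-hv\|_\infty\le r+h\le(2k+1)r$ for each vertex $v$ of $Q$. Lemma 4 yields
$$\Big(\frac\delta{\sqrt m}\Big)^m\le\frac{4^m\,m!\,\big((2k+1)r\big)^{k-1}(4N_0r)^{m-k+1}}{\sigma_k(T)\cdots\sigma_m(T)}.$$
Take $m$-th roots and minimize over $m$. ∎

We can now state the delay law. For its exponent we use Yamamoto's theorem [18], which states that $\sigma_l(T)^{1/T}\to|\lambda_l|$ as $T\to\infty$. It implies
$$-\frac1T\log\Delta_k(T)\to\Lambda_k.$$

**Corollary 1.** Let $1\le k\le\nu+1$.

1. Every connected graph with $M>k$ satisfies
$$c\,\Delta_k(\bar\tau R)\le\delta_k(\mathcal G,\bar\tau)\le C\,\Delta_k(\bar\tau P_k).$$
The two sides agree up to constants when $P_k=R$, in particular on complete graphs and stars.

2. For every $R\ge1$,
$$c\,\Delta_k(\bar\tau R)\le\inf_{\mathcal G\text{ of radius }R}\delta_k(\mathcal G,\bar\tau)\le C\,\Delta_k(\bar\tau R).$$

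3. On every connected graph, the least number of groups whose margin stays bounded away from zero as $\bar\tau\to\infty$ is $\min\{M,\nu+1\}$.

*Proof.* Part 1 combines Theorems 1 and 2. For part 2, join $k+1$ paths of length $R$ at one endpoint. This tree has radius $R$, and its leaves show that $P_k=R$.

For part 3, $M$ groups are always achievable, and Theorem 1 covers $\nu+1$ groups. If $k<M$ and $k\le\nu$, then $\Lambda_k>0$ and $P_k\ge1$, so the upper bound tends to zero. ∎

By (2), part 1 determines the exponential decay rate in $\bar\tau$ within a factor $3k$ on every graph with $M>k$.

**Remark 2.** The model in [1] allows a delay-free exchange at time zero. If every agent initially knows its neighbors' states, the proofs of Theorems 1 and 2 apply with $T=\bar\tau(R-1)$ and $T=\bar\tau(P_k-1)$, respectively.

### C. Size of the largest group

Theorem 1 guarantees a group of at least $M/k$ agents. One might hope to do better by protecting a single large group and abandoning the other agents. The next result limits this possibility when local information reaches only a small part of the network.

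**Theorem 3.** There is $C>0$ with the following property. Let $1\le k\le\nu$, let $P\ge1$ be an integer, and let all delays equal $\bar\tau$. Suppose that the agents are partitioned into $q$ nonempty sets, and that for each set at most $\beta M$ agents are at distance less than $P$ from it.

If $\delta>Cq\,\Delta_k(\bar\tau P)$, then every protocol has an initial state of spread at most $\delta$ for which any set of agents with bounded mutual disagreement has at most
$$\Big(\frac1{k+1}+\nu\beta\Big)M \tag{13}$$
members.

*Proof.* Suppose that, for every initial state of spread at most $\delta$, the number of agents sharing some asymptote exceeds (13).

First, $\delta\le2kr$. Otherwise, distribute the agents evenly over $k+1$ equally spaced points on a segment of length $\delta$. At most $\lceil M/(k+1)\rceil$ agents then share an asymptote. This does not exceed (13), because $\beta M\ge1$.

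Fix $k\le m\le\nu$ and $T=\bar\tau P$. Use $h$, $\Pi$ and $\Omega_0$ from the proof of Theorem 2. Number the sets of the partition by $b=0,\dots,q-1$. For $v\in\mathbb Z^m$, start the agents of set $b$ at the point whose first $m$ unstable coordinates are
$$h\Big\lfloor\frac{v_l+b}q\Big\rfloor,\qquad1\le l\le m,$$
and whose other coordinates are zero. The spread is at most $\delta$. Choose a set $S_v$ of agents with a common asymptote $z(v)$ and with size greater than (13). For each face $Q$, choose one of its vertices $v$ and put $\Phi(Q)=\Pi z(v)$.

Increasing one coordinate of $v$ by one changes the initial state of exactly one set of the partition. Hence at most $m$ sets vary over the vertices of a unit cube. Let $W$ contain the agents at distance less than $P$ from these sets. Then $|W|\le\nu\beta M$.

Each $S_v\setminus W$ has more than $M/(k+1)$ members. Among any $k+1$ vertices of the cube, with repetitions allowed, two of these sets therefore intersect. Part 2 of Lemma 2, applied to a common agent, shows that the two projected asymptotes differ by an element of $\Omega_0$.

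From the points assigned to a flag, choose a maximal subset whose pairwise differences lie outside $\Omega_0$. It has at most $k$ points, and the translates of $\Omega_0$ centered at them cover the rest. Lemma 4 applies with $h/q$ in place of $h$ and with $L=r+2h\le(4k+1)r$. It gives
$$\delta\le Cq\,\big(\sigma_k(T)\cdots\sigma_m(T)\big)^{-1/m}.$$
Minimizing over $m$ contradicts the hypothesis. ∎

On a complete graph, take $P=1$ and $q\le M$ sets of nearly equal size, so that $\beta\le2/q$. For $2\le k\le\nu+1$ and
$$Cq\,\Delta_{k-1}(\bar\tau)<\delta\le c\,\Delta_k(\bar\tau),$$
the best guaranteed fraction of agents in one group lies between $1/k$ and $1/k+2\nu/q$. For fixed $q$, this range of $\delta$ is nonempty for all large $\bar\tau$, because $\Lambda_{k-1}>\Lambda_k$.

Algorithm 1 is discontinuous in the initial state. For agents with identical controllers on a complete graph, the next result shows that this is necessary for its improved decay rates.

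**Proposition 1.** Let all delays equal $\bar\tau$. Suppose that, before time $\bar\tau$, the inputs of all agents are given by the same continuous function of their own initial state. If $\delta>4Mr/\sigma_1(\bar\tau)$, then some initial state of spread at most $\delta$ makes all $M$ agents diverge pairwise.

*Proof.* Take $T=\bar\tau$. Start an agent with first singular coordinate $s$ and all other coordinates zero. Let $g(s)$ be the first coordinate of $A_u^{-T}\xi(T)$. The function $g$ is continuous and satisfies $|g(s)-s|\le r$.

By telescoping, $g(s+\delta)-g(s)\ge\delta/2$ for some $s$. The intermediate value theorem gives $M$ points of $[s,s+\delta]$ whose values under $g$ are spaced $\delta/(2M)>2r/\sigma_1(T)$ apart. Start the agents at these points. By Lemma 2, the first coordinate of each asymptote is within $r/\sigma_1(T)$ of the corresponding value of $g$. All asymptotes are therefore distinct. ∎

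## VI. Examples

**Example 1:** *An unstable oscillator.* The second example of [1] uses
$$A=\begin{bmatrix}0&1\\-1.15&0\end{bmatrix},\qquad B=\begin{bmatrix}0.5\\0.5\end{bmatrix},\qquad|u_i|\le0.1.$$
Here $A^2=-1.15I$ and $\nu=2$. For even $T$,
$$\Delta_1(T)=1.15^{-T/2},\qquad\Delta_2(T)=1.15^{-T/4},\qquad\Delta_3(T)=1.$$
On a complete graph with at least four such agents, these are the margins up to constants, with $T=\bar\tau$. As the spread tends to zero, accepting two groups asymptotically doubles the tolerable delay. Accepting three groups removes the delay limit.

**Example 2:** *Several unstable modes.* If all unstable eigenvalues have modulus $\rho$, then
$$\Lambda_k=\frac{\nu+1-k}\nu\log\rho.$$
Each additional group removes the same share of the decay rate.

If the moduli are $\rho^6,\rho^6,\rho^5,\rho$, then
$$(\Lambda_1,\dots,\Lambda_5)=\Big(6,\ \frac{11}3,\ \frac53,\ \frac14,\ 0\Big)\log\rho.$$
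For $k=2$, the maximum in (1) occurs at $m=3$. The limiting obstruction can thus involve an intermediate number of modes.

## VII. Conclusion

For unstable agents with bounded inputs, delay limits how few synchronized groups a deterministic protocol can guarantee. We determined the $k$-group margin up to constants in the worst case over graphs of a given radius, and on complete graphs with more than $k$ agents. Products of the unstable eigenvalues determine its decay rate. Their number determines how many groups suffice under arbitrarily long delays.

The protocol uses each agent's own state, a common clock and common coordinates, and its constants have not been optimized. The exact decay rate on an individual graph with $P_k<R$ is not settled here.
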